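# The Exact Cost of Person-Level Privacy for Learning Discrete Distributions, in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ users holds $m$ independent samples from an unknown distribution on $[k]$. We want to learn it to total-variation error $\alpha$ under person-level $(\varepsilon,\delta)$-differential privacy. In known polynomial-time algorithms, the privacy cost is $k/(\alpha\sqrt m\,\varepsilon)$ multiplied by either $\sqrt{\log(1/\delta)}$ or $\sqrt{\log(1/(\alpha\sqrt m))}$. The second factor is tied to a statistical query barrier for robust estimation.

We show that in a high-privacy regime neither factor is needed, for any batch size. For batches of at least polylogarithmic size we also find the leading constant. Learning has a sharp threshold at

$$
n=\sqrt{\frac{8\pi a_*^3}{27}}\cdot\frac{k}{\alpha\sqrt m\,\varepsilon}=(0.9921\ldots)\frac{k}{\alpha\sqrt m\,\varepsilon},
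$$

where $-a_*$ is the largest zero of the derivative of the Airy function. Above the threshold a polynomial-time algorithm succeeds with probability $1-o(1)$, and below it every private algorithm has worst-case success probability $o(1)$. For the mean of a $d$-dimensional Gaussian, the corresponding threshold is $\sqrt{2\pi}\,d/(\alpha\varepsilon)$.

The algorithm releases coordinates block by block and reweights each user according to the noise already drawn. The weights come from Riesz products, and they make the leading term of the privacy loss a bounded function of the noise.

## 1 Introduction

In federated learning one person typically supplies many records, and a privacy guarantee should cover all of them. Liu et al. [LSY+20] introduced a basic model of this situation. Each user holds a batch of $m$ samples from a distribution $\mu$ on $[k]$, and the learner must estimate $\mu$ while hiding any one batch. Without privacy, $\Theta(k/(\alpha^2m))$ users are needed for total-variation error $\alpha$. Privacy adds a term of order at least

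$$
n_*:=\frac{k}{\alpha\sqrt m\,\varepsilon}.
$$

Two kinds of polynomial-time algorithms come close to $n_*$.

1. Noise-addition algorithms [LSY+20, EMN22] lose a factor of at least $\sqrt{\log(1/\delta)}$.
2. Kamath, Majid, Moitra, Mouzakis, and Ullman [KMM+26] convert a robust estimator into a private one. Their privacy term is $O\big(n_*\sqrt{\log(e+1/(\alpha\sqrt m))}\big)$.

Each loss has a lower bound behind it. The first factor is necessary for releasing sums of arbitrary data [SU16]. For the second, Kamath et al. prove a statistical query lower bound for robust learning. Using [GH22], they predict that efficient private algorithms inherit this factor when $\delta$ and the failure probability are exponentially small in $k$.

Neither bound settles the case of i.i.d. data and less extreme $\delta$. We therefore ask: *exactly how many users does person-level privacy cost, and can a polynomial-time algorithm pay no more?*

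### 1.1 Results

All limits are taken as $k\to\infty$, with the other parameters depending on $k$. Put $L=\log(km/(\varepsilon\delta))$. For a sufficiently large absolute constant $C$, we consider the range

$$
L^C\max\{\varepsilon,k^{-1/2}\}\ \le\ \alpha\sqrt m\ \le\ 1. \tag{1}
$$

The condition on $\varepsilon$ says that $n_*$ exceeds the nonprivate term by a polylogarithmic factor. Let $-a_*=-1.01879\ldots$ be the largest zero of $\mathrm{Ai}'$, and set

$$
\kappa=4(a_*/3)^{3/2},\qquad c_*=\sqrt{\pi/2}\,\kappa=0.9921\ldots
$$

**Theorem 1.1 (Main Result, Sharp Threshold for Discrete Batches).** *Fix $\zeta\in(0,1/2)$ and assume (1).*

*(i) For every batch size, a polynomial-time $(\varepsilon,\delta)$-DP algorithm with $O(n_*)$ users learns every $\mu$ to total-variation error $\alpha$ with probability $1-o(1)$.*

*(ii) If $m\ge L^3$, then $(c_*+\zeta)n_*$ users suffice for the same guarantee.*

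*(iii) If $m\to\infty$ and $\delta=o(\varepsilon/m)$, then every $(\varepsilon,\delta)$-DP algorithm with at most $(c_*-\zeta)n_*$ users has success probability $o(1)$ on some $\mu$, whatever its running time.*

For example, take $m=k$, $\alpha=k^{-3/4}$, $\varepsilon=k^{-1/3}$, and $\exp(-k^c)\le\delta\le k^{-2}$ for a small constant $c$. The threshold is the same throughout this range of $\delta$. Both earlier bounds exceed it by a factor $\Omega(\sqrt{\log k})$.

The method also applies to Gaussian means.

**Theorem 1.2 (Sharp Threshold for Gaussian Means).** *Fix $\zeta\in(0,1/2)$. Let $d\to\infty$, $L=\log(d/(\varepsilon\delta))$, and $L^C\max\{\varepsilon,d^{-1/2}\}\le\alpha\le1$. Consider estimating $\mu\in[-1,1]^d$ to Euclidean error $\alpha$ from samples of $N(\mu,I)$.*

*A polynomial-time $(\varepsilon,\delta)$-DP algorithm succeeds with probability $1-o(1)$ from $(\sqrt{2\pi}+\zeta)d/(\alpha\varepsilon)$ samples. If $\delta=o(\varepsilon/d)$, every $(\varepsilon,\delta)$-DP algorithm with at most $(\sqrt{2\pi}-\zeta)d/(\alpha\varepsilon)$ samples has worst-case success probability $o(1)$.*

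**Remark 1.3 (Larger $\varepsilon$).** Suppose only that $\varepsilon\le1$ and $(2L)^Ck^{-1/2}\le\alpha\sqrt m\le1$. Running the algorithm with privacy parameter $\min\{\varepsilon,\alpha\sqrt m/(2L)^C\}$ gives

$$
n=O\left(\frac{k}{\alpha\sqrt m\,\varepsilon}+\frac{L^Ck}{\alpha^2m}\right).
$$

**Scope.** The results are asymptotic, and our exponent $C$ is large. We do not determine the constant for smaller batches or outside (1). Condition (1) excludes $\delta=e^{-\Omega(k)}$, so Theorem 1.1 is consistent with the prediction in [KMM+26].

### 1.2 Techniques

After centering and scaling, each batch becomes a vector $x_i$ in the unit ball. The task is to release $\sum_i x_i$.

**The shape of the privacy loss.** Suppose we release $Z+\beta\sum_i x_i$, where $Z$ has independent coordinates with density proportional to $e^{-V}$. Write $s_j=V'(Z_j)$. To first order, user $i$ contributes $\beta\langle x_i,s\rangle$ to the privacy loss. This quantity is approximately Gaussian, and its tail costs the factor $\sqrt{\log(1/\delta)}$.

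We would rather have the contribution be $(\varepsilon/2)\operatorname{sign}\langle x_i,s\rangle$. Among functions with oscillation $\varepsilon$, this one has the largest correlation with $\langle x_i,s\rangle$.

**Feeding back the noise.** We split the coordinates into blocks and let $t_{i,b}=\langle x_{i,b},s_b\rangle$. In block $b$, user $i$ receives a weight $g_b(t_{i,1},\ldots,t_{i,b-1})$. The user's contribution to the loss becomes $\beta\sum_b g_bt_{i,b}$. We choose the $g_b$ so that this sum telescopes to a bounded approximation of the sign function. The release is block triangular, so its density has no Jacobian factor.

**Controlling indirect effects.** For a fixed output, changing one user changes the implied noise, and hence the weights of all other users. The derivative of this indirect effect is a sum of $n$ rank-one matrices, and we need cancellation among them.

Riesz products are multilinear, so each term of this derivative involves three distinct blocks. Conditioning turns it into a matrix series with independent symmetric coefficients. Its variance is controlled by two semidefinite conditions, on the second moments and the cross-block fourth moments of the data.

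**Stable weights.** We test these conditions privately. Such a test can miss about $\log(1/\delta)/\varepsilon$ bad users, whereas $1/\varepsilon$ identical users already spoil the cancellation. We close this gap with a matrix-scaling equation that downweights clusters. Its solution moves by at most $2$ in $\ell_1$ when a user is replaced, so it costs nothing in the leading constant.

**The constant.** The sign function contributes the factor $\sqrt{2\pi}$. What remains is to minimize $\mathbb E|Z_1|$ at unit Fisher information, and a squared Airy function does this. The lower bound is a score attack built from the same two extremal functions.

### 1.3 Related Work

The closest work is [KMM+26], which uses the robustness-to-privacy framework of [HKMN23]. Earlier bounds for the problem appear in [LSY+20, EMN22, GKK+23]. None determines the leading constant. In high dimensions, Gaussian noise is asymptotically optimal among additive-noise mechanisms in the senses studied in [DSZ21, WBP26]. Those results do not apply here, because our perturbation depends on the data.

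Several of our ingredients are known. Sign-shaped likelihood ratios are familiar from local privacy [DJW18, AFT22]. Alghamdi et al. [AAC+23] identified the Airy density as the optimal noise for absolute-error cost under many compositions at small sensitivity. Imaginary Riesz products go back to Salem and Zygmund [SZ47]. Individual privacy filters [FZ21] also change a user's participation over time, but they track Rényi divergences rather than realized noise.

Our test follows propose-test-release [DL09]. Stable outlier removal appears in [TCK+22, BHS23], and our pilot estimate follows [BDKU20]. The lower bound sharpens fingerprinting and score attacks [BUV14, CWZ23]. To our knowledge, the feedback mechanism, its analysis, and the two thresholds are new.

**Paper roadmap.** Section 2 constructs the noise and the Riesz products. Section 3 gives the mechanism for sums. Section 4 applies it to batches, and Section 5 proves the lower bound. Appendix A treats Gaussian means.

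## 2 Preliminaries

### 2.1 Data Model and Notation

Datasets are adjacent if one user's data is replaced. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in E]\le e^\varepsilon\Pr[\mathcal A(X')\in E]+\delta$ for all adjacent $X,X'$ and all events $E$.

Unmarked norms are Euclidean or operator norms. Implicit constants may depend on $\zeta$ and on the fixed noise density. The notation $\widetilde O$ hides powers of $L$ whose exponents are absolute and independent of $C$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(L^2)}$. This failure probability is $o(\delta)$, even after a union bound over $e^{O(L)}$ events. We assume exact real arithmetic and exact sampling from fixed one-dimensional densities.

### 2.2 Concentration Bounds

**Fact 2.1 ([Tro12]).**

*(a) Let $H_j$ be fixed $d_1\times d_2$ matrices, and let $s_j$ be independent and symmetric with $|s_j|\le T$. Put $\sigma^2=\max\{\|\sum_j H_jH_j^\top\|,\|\sum_j H_j^\top H_j\|\}$. Then*

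$$
\Pr\Big[\Big\|\sum_j s_jH_j\Big\|>r\sigma\Big]\le(d_1+d_2)e^{-r^2/(2T^2)}.
$$

*(b) Let $S$ be a sum of independent $d_1\times d_1$ positive semidefinite matrices of norm at most $1$. If $r\ge6\|\mathbb ES\|$, then $\Pr[\|S\|>r]\le d_12^{-r}$.*

**Fact 2.2 (Mean central limit theorem, [Gol10]).** *If $Y_1,\ldots,Y_m$ are i.i.d. with mean zero, variance $\sigma^2$, and $|Y_l|\le T$, then*

$$
\mathbb E\Big|m^{-1/2}\sum_l Y_l\Big|\le\sigma\sqrt{2/\pi}+T/\sqrt m.
$$

### 2.3 Noise Distributions

A random variable $Z$ is a *regular noise* if its density is proportional to $e^{-V}$, where $V$ is even, the *score* $\varphi=V'$ is bounded and Lipschitz, and $\mathbb E\varphi(Z)^2=1$.

**Lemma 2.3 (Airy Noise).** *Let $\zeta>0$.*

*(a) Some regular noise has $\mathbb E|Z|\le\kappa+\zeta$, and some regular noise has $\mathbb EZ^2\le1+\zeta$.*

*(b) Some bounded Lipschitz function $\varphi$ satisfies, at all but two points,*

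$$
2\varphi'(z)-\varphi(z)^2-1\ge\frac2\kappa(\kappa-\zeta-|z|).
$$

*Proof.* Let $u(x)\propto\mathrm{Ai}(|x|-a_*)$ with $\int u^2=1$. Then $u>0$, $u'(0)=0$, and $u''=(|x|-a_*)u$. Put $I=4\int (u')^2$ and $J=\int|x|u^2$.

Multiplying the differential equation by $u$ and integrating gives $I/4=a_*-J$. For $x>0$ we have $((x-a_*)u^2-(u')^2)'=u^2$. Multiplying by $x$ and integrating gives $2J=a_*+I/4$. Hence $J=2a_*/3$, $I=4a_*/3$, and $J\sqrt I=\kappa$.

Dilate the density $u^2$ by $\sqrt I$. The result has Fisher information $1$ and first absolute moment $\kappa$. By the differential equation, its score $\varphi_0$ satisfies

$$
2\varphi_0'(z)-\varphi_0(z)^2-1=2(1-|z|/\kappa).
$$

Also $\varphi_0(z)=\Theta(\sqrt z)$ as $z\to\infty$, because $\mathrm{Ai}'(x)/\mathrm{Ai}(x)\sim-\sqrt x$.

Let $\varphi_R$ agree with $\varphi_0$ on $[-R,R]$ and extend it continuously by constants. By dominated convergence, the density with score $\varphi_R$ has Fisher information tending to $1$ and first absolute moment tending to $\kappa$. Rescaling proves the first claim of (a). Truncating the Gaussian score proves the second.

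For $|z|>R$,

$$
2\varphi_R'(z)-\varphi_R(z)^2-1=2(1-R/\kappa)-2\varphi_0'(R).
$$

Since $\varphi_0$ grows sublinearly, some $R$ has $\varphi_0'(R)\le\zeta/\kappa$. This proves (b). ∎

### 2.4 Riesz Products

For $t\in\mathbb R^B$, $S\subseteq[B]$, and $\omega\in\mathbb R$, define

$$
\Pi_S^\omega(t)=\prod_{b\in S}(1+\mathrm i\omega t_b).
$$

Then $|\Pi_S^\omega(t)|\le e^{\omega^2\|t\|^2/2}$. Telescoping gives

$$
\operatorname{Im}\Pi_S^\omega=\omega\sum_{b\in S}t_b\operatorname{Re}\Pi^\omega_{S\cap[b-1]},
\qquad
\operatorname{Re}\Pi_S^\omega=1-\omega\sum_{b\in S}t_b\operatorname{Im}\Pi^\omega_{S\cap[b-1]}. \tag{2}
$$

**Lemma 2.4 (Bounded Telescoping Sum).** *For $\zeta\in(0,1/2)$ there are $\tau\in(0,1]$ and finitely many real pairs $(\omega,c_\omega)$, independent of $B$, with the following properties. First,*

$$
g_0:=\sum_\omega\omega c_\omega=(1-\zeta)\sqrt{2/\pi}.
$$

*Second, the functions $g_b(t):=\sum_\omega\omega c_\omega\operatorname{Re}\Pi^\omega_{[b-1]}(t)$ satisfy*

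$$
\Big|\sum_{b=1}^B g_b(t)t_b\Big|\le1\qquad\text{whenever }\|t\|\le1\text{ and }\|t\|_\infty\le\tau.
$$

*Proof.* Let $G\sim N(0,1)$. Fejér means of an odd square wave of long period are sine polynomials bounded by $1$. Their correlation with $G$ can be made arbitrarily close to $\mathbb E|G|=\sqrt{2/\pi}$. After scaling, we obtain $\psi(z)=\sum_\omega p_\omega\sin(\omega z)$ with

$$
\|\psi\|_\infty<1,\qquad \mathbb E[G\psi(G)]=(1-\zeta)\sqrt{2/\pi}.
$$

Set $c_\omega=p_\omega e^{-\omega^2/2}$. Then $g_0=\mathbb E\psi'(G)=\mathbb E[G\psi(G)]$.

For $t$ as in the statement and small $\tau$, expanding the logarithm gives

$$
\Pi_{[B]}^\omega(t)=\exp\Big(\mathrm i\omega\sum_b t_b+\omega^2\|t\|^2/2+O(\tau)\Big).
$$

Therefore, by (2),

$$
\sum_b g_b(t)t_b=\sum_\omega c_\omega\operatorname{Im}\Pi^\omega_{[B]}(t)
=\mathbb E\,\psi\Big(\sum_b t_b+\sqrt{1-\|t\|^2}\,G\Big)+O(\tau).
$$

This is at most $1$ in absolute value when $\tau$ is small enough. ∎

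## 3 Private Sums by Noise Feedback

Fix $\zeta\in(0,1/2)$, the objects of Lemma 2.4, and a regular noise with score $\varphi$. Let $I_1,\ldots,I_B$ be a public partition of $[d]$, with $B=\lceil L^2\rceil$. Write $x_b$ for the restriction of $x$ to $I_b$. Records lie in the following subset of the unit ball:

$$
\mathcal X=\Big\{x:\max_b\|x_b\|^2\le\frac{1-\zeta}{B}\Big\}\ \cup\ \Big\{x:\sum_b\|x_b\|_1^2\le\frac{\tau^2}{\|\varphi\|_\infty^2}\Big\}.
$$

For a dataset $X=(x_1,\ldots,x_n)$, define the cross-block features $\Phi_i=(x_{i,a}\otimes x_{i,b})_{a<b}$. They satisfy $\|\Phi_i\|\le\|x_i\|^2$. For nonnegative weights $v$, put

$$
\rho_1(v)=\Big\|\sum_i v_ix_ix_i^\top\Big\|,\qquad
\rho_2(v)=\Big\|\sum_i v_i\Phi_i\Phi_i^\top\Big\|.
$$

**Theorem 3.1 (Private Sums).** *Suppose $\log(nd/\delta)=O(L)$ and $L$ is sufficiently large. Let $\Lambda_1,\Lambda_2\ge1$ be public numbers with*

$$
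\varepsilon^2\Lambda_1\Lambda_2\le L^{-60}. \tag{3}
$$

*Algorithm 1 runs in polynomial time and is $(\varepsilon,\delta)$-DP on all of $\mathcal X^n$. If $\rho_1(\mathbf 1)\le\Lambda_1$ and $\rho_2(\mathbf 1)\le\Lambda_2$, then w.o.p. it returns*

$$
\sum_i x_i+\frac{\sqrt{2\pi}}{(1-\zeta)^2\varepsilon}\,Z+R,
\qquad \|R\|=O\big(L^{-3}\sqrt d/\varepsilon\big),
$$

*where the coordinates of $Z$ are independent copies of the noise.*

Set $K=L^3/\varepsilon$, $\gamma=L^{57}\varepsilon$, and $\beta=(1-\zeta)\varepsilon/2$. For $s\in\mathbb R^d$ and real weights $w$, define $t_i\in\mathbb R^B$ and $F^w(s)\in\mathbb R^d$ by

$$
t_{i,b}=\langle x_{i,b},s_b\rangle,\qquad F^w(s)_b=\sum_i w_i\,g_b(t_i)\,x_{i,b}.
$$

Block $b$ of $F^w(s)$ depends only on the blocks of $s$ before $b$.

> **Algorithm 1 (Noise Feedback).**
>
> **Input:** A dataset $X\in\mathcal X^n$.
>
> **Output:** An estimate of $\sum_i x_i$, or $\bot$.
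>
> **Operations:**
>
> 1. Compute $D(X)=\min\{\sum_i(1-v_i):v\in[0,1]^n,\ \rho_1(v)\le\Lambda_1,\ \rho_2(v)\le\Lambda_2\}$. Return $\bot$ if $D(X)+\mathrm{Lap}(L/\varepsilon)>K/2$.
> 2. Let $A_{ii'}=\gamma\langle\Phi_i,\Phi_{i'}\rangle^2$. Find the positive vector $w$ with $w_i(1+(Aw)_i)=1$ for all $i$.
> 3. Draw $Z$, and set $s_j=\varphi(Z_j)$ and $Y=Z+\beta F^w(s)$.
> 4. Return $Y/(\beta g_0)$.

Step 1 is a semidefinite program. Its value has sensitivity $1$, because setting the weight of a changed record to zero preserves feasibility.

The matrix $A$ is positive semidefinite and entrywise nonnegative. The equations in Step 2 therefore characterize the unique minimizer of the strictly convex function

$$
\sum_i(w_i-\log w_i)+\tfrac12w^\top Aw.
$$

They imply $0<w_i\le1$ and $w_i(Aw)_i\le1$. Both programs can be solved to error $e^{-L^2}$ in polynomial time. The slack in the estimates below absorbs such errors, so we treat the solutions as exact.

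### 3.1 Stability of the Weights

Index two adjacent datasets by their $n+1$ records, and give an absent record weight zero.

**Lemma 3.2 (Bounded Sensitivity).** *The weights of adjacent datasets satisfy $\|w-w'\|_1\le2$.*

*Proof.* Extend $A$ to all $n+1$ records. Then $w_i(1+(Aw)_i)=\iota_i$ and $w_i'(1+(Aw')_i)=\iota_i'$, where $\iota,\iota'$ indicate membership in the two datasets. With $\Delta=w-w'$ and $\bar w=(w+w')/2$, subtraction gives

$$
\iota_i-\iota_i'=\Delta_i(1+(A\bar w)_i)+\bar w_i(A\Delta)_i.
$$

Move the last term to the left, take absolute values, and sum over $i$:

$$
\|\Delta\|_1+|\Delta|^\top A\bar w\le2+\bar w^\top A|\Delta|.
$$

The two bilinear terms are equal by symmetry. ∎

### 3.2 Cancellation in the Feedback

In this subsection the coordinates $s_j=\varphi(Z_j)$ are i.i.d., symmetric, and bounded, with variance $1$.

**Lemma 3.3.** *For each fixed $x_i\in\mathcal X$, w.o.p. $\|t_i\|\le1$ and $\|t_i\|_\infty\le\tau$.*

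*Proof.* On the second set defining $\mathcal X$, we always have $\|t_i\|\le\tau$. On the first set, the variables $\sqrt B\,t_{i,b}$ are independent and $O(1)$-subgaussian, with second moments at most $1-\zeta$. Apply Bernstein's inequality to their squares and Hoeffding's inequality to each variable. The total failure probability is $e^{-\Omega(B)}$. ∎

**Lemma 3.4 (Main Feedback Lemma).** *Suppose $D(X)\le K$, and let $w$ be the weights of $X$. Then w.o.p. both of the following hold.*

*(a) $\|F^w(s)-g_0\sum_i w_ix_i\|=O(L^{-7}\sqrt d/\varepsilon)$.*

*(b) $\|F^w(s+u)-F^w(s)\|=O(L^{-7}/\varepsilon)\,\|u\|$ for every $u$ with $\|u\|\le L\varepsilon$.*

*Proof.* We first bound third-order tensors of the data. We then bound the random matrices built from them, and finally the Taylor remainder.

**Third-order tensors.** Let $v$ attain $D(X)$. Split $w=w^{\rm g}+w^{\rm b}$, where $w_i^{\rm g}=w_iv_i$. Then $\rho_1(w^{\rm g})\le\Lambda_1$, $\rho_2(w^{\rm g})\le\Lambda_2$, and $\rho_1(w^{\rm b})\le K$. Bounding the operator norm by the Frobenius norm,

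$$
\rho_2(w^{\rm b})^2\le\sum_{i,i'}w_i^{\rm b}w_{i'}^{\rm b}\langle\Phi_i,\Phi_{i'}\rangle^2
\le\frac1\gamma\sum_i(1-v_i)\,w_i(Aw)_i\le\frac K\gamma.
$$

Thus $\sqrt{\rho_1\rho_2}\le L^{-12}/\varepsilon$ for each of the two parts.

Let $a,b,\ell$ be distinct blocks, and let $r_i=O(1)$ be arbitrary scalars. Up to ordering, $x_{i,a}\otimes x_{i,\ell}$ is a subvector of $\Phi_i$. Applying Cauchy–Schwarz to each part separately gives

$$
\Big\|\sum_i w_ir_i\,x_{i,b}(x_{i,a}\otimes x_{i,\ell})^\top\Big\|=O(L^{-12}/\varepsilon). \tag{4}
$$

**Random matrices.** For $a\ne b$ and $S\subseteq[B]\setminus\{a,b\}$, define

$$
M^\omega_{b,a,S}=\sum_i w_i\operatorname{Im}\Pi_S^\omega(t_i)\,x_{i,b}x_{i,a}^\top.
$$

By (2), this matrix equals $\omega\sum_{\ell\in S}\sum_{j\in I_\ell}s_jH_j$, where for $j\in I_\ell$,

$$
H_j=\sum_i w_i\,r_{i,\ell}\,x_i(j)\,x_{i,b}x_{i,a}^\top,
\qquad r_{i,\ell}=\operatorname{Re}\Pi^\omega_{S\cap[\ell-1]}(t_i).
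$$

Here $x_i(j)$ is the $j$th coordinate of $x_i$.

Fix $\ell$ and condition on the blocks of $s$ before $\ell$. This fixes $H_j$ for $j\in I_\ell$. By Lemma 3.3, w.o.p. all $r_{i,\ell}$ are $O(1)$.

We have $\sum_{j\in I_\ell}H_jH_j^\top=TT^\top$, where $T$ is the matrix in (4) with $r_i=r_{i,\ell}$. Exchanging $a$ and $b$ handles $\sum_j H_j^\top H_j$. Apply Fact 2.1(a) with $r=L$ and sum over $\ell$. This gives, w.o.p.,

$$
\|M^\omega_{b,a,S}\|=O(B\cdot L\cdot L^{-12}/\varepsilon)=O(L^{-9}/\varepsilon). \tag{5}
$$

We use (5) for $O(B^2)$ fixed matrices. We also use that the norm of a $B\times B$ block matrix is at most $B$ times its largest block norm.

**Proof of (a).** The second identity in (2) gives

$$
F^w(s)_b-g_0\sum_i w_ix_{i,b}=-\sum_\omega\omega^2c_\omega\sum_{a<b}M^\omega_{b,a,[a-1]}\,s_a.
$$

Now apply (5) and $\|s\|=O(\sqrt d)$.

**Proof of (b).** For $a<b$, the $(b,a)$ block of the derivative of $F^w$ at $s$ is

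$$
-\sum_\omega\omega^2c_\omega M^\omega_{b,a,[b-1]\setminus\{a\}}.
$$

The other blocks vanish. By (5), the derivative has norm $O(L^{-7}/\varepsilon)$.

Condition (3) implies $\varepsilon\le L^{-30}$, so $\|u\|\le1$. By Lemma 3.3, each $t_i$ stays in the ball of radius $2$ along the segment from $s$ to $s+u$. On that ball, every second partial derivative of $g_b$ is $O(1)$. The Taylor remainder therefore has norm at most

$$
O(1)\sum_i w_i\Big(\sum_a|\langle x_{i,a},u_a\rangle|\Big)^2
\le O(B)\,\rho_1(w)\|u\|^2
\le O\big(B(\Lambda_1+K)L\varepsilon\big)\|u\|.
$$

By (3), this is $O(L^{-24}/\varepsilon)\|u\|$. ∎

### 3.3 Proof of Theorem 3.1

**Privacy of the release.** Let $X,X'$ be adjacent, with weights $w,w'$. Suppose first that $D(X')\le K$. Generate $Y$ from $X$ using noise $Z$. By triangularity, there is a unique $Z'$ with

$$
Y=Z'+\beta F^{w'}(s'),\qquad s'=\varphi(Z').
$$

Given the earlier blocks of $Y$, each block is a translate of fresh noise. The density of $Y$ is thus the noise density at $Z$ under $X$, and at $Z'$ under $X'$. Put $h=Z'-Z$. Since $\varphi$ is Lipschitz, the log-likelihood ratio is

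$$
\sum_j\big(V(Z_j')-V(Z_j)\big)\le\langle s,h\rangle+O(\|h\|^2). \tag{6}
$$

Separate $h$ into a direct part and an indirect part:

$$
h=\beta F^{w-w'}(s)+e,\qquad e=\beta\big(F^{w'}(s)-F^{w'}(s')\big).
$$

Work on the event that Lemma 3.3 holds for all $n+1$ records and Lemma 3.4 holds for $X'$ at $s$. Lemmas 2.4 and 3.2 give

$$
\langle s,\beta F^{w-w'}(s)\rangle=\beta\sum_i(w_i-w_i')\sum_b g_b(t_i)t_{i,b}\le2\beta=(1-\zeta)\varepsilon. \tag{7}
$$

Because each $g_b(t_i)$ is $O(1)$, we also have $\|\beta F^{w-w'}(s)\|\le C_0\varepsilon$ for a constant $C_0\ge1$.

We show by induction on $b$ that

$$
\|h_{\le b}\|\le2C_0\varepsilon,\qquad \|e_{\le b}\|\le L^{-6}\varepsilon.
$$

Let $u$ equal $s'-s$ on the blocks before $b$ and zero elsewhere. The induction hypothesis gives $\|u\|=O(\varepsilon)$. By triangularity,

$$
e_{\le b}=\beta\big(F^{w'}(s)-F^{w'}(s+u)\big)_{\le b}.
$$

Lemma 3.4(b) bounds its norm by $O(L^{-7}\varepsilon)$, and both claims follow.

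It remains to bound $\langle s,e\rangle$. On every outcome, $e_b$ is determined by the blocks of $Z$ before $b$. Applying Hoeffding's lemma block by block gives, for every $\lambda>0$,

$$
\mathbb E\exp\Big(\lambda\langle s,e\rangle-\tfrac12\lambda^2\|\varphi\|_\infty^2\|e\|^2\Big)\le1.
$$

Consequently,

$$
\Pr\big[\langle s,e\rangle>L^{-5}\varepsilon\ \text{ and }\ \|e\|\le L^{-6}\varepsilon\big]\le e^{-\Omega(L^2)}.
$$

Together with (6) and (7), this bounds the log-likelihood ratio by $(1-\zeta/2)\varepsilon$ outside an event of probability at most $\delta$.

**Including the test.** Step 1 is $(\varepsilon/L)$-DP and uses independent randomness. If $D(X')\le K$, composing it with the release gives the DP inequality from $X$ to $X'$.

Otherwise $D(X)>K-1$, and the algorithm on $X$ returns $\bot$ except with probability at most $\delta$. The probabilities of $\bot$ on $X$ and $X'$ differ by a factor of at most $e^{\varepsilon/L}$, so the DP inequality holds again.

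**Accuracy.** Under the two moment conditions, $D(X)=0$ and the test passes w.o.p. Moreover,

$$
0\le1-w_i\le(A\mathbf 1)_i\le\gamma\Lambda_2\|\Phi_i\|^2\le\gamma\Lambda_2\|x_i\|.
$$

Since $\sum_i\|x_i\|^2\le d\Lambda_1$,

$$
\Big\|\sum_i(1-w_i)x_i\Big\|\le\sqrt{\Lambda_1}\,\|\mathbf 1-w\|\le\gamma\Lambda_1\Lambda_2\sqrt d\le L^{-3}\sqrt d/\varepsilon.
$$

Lemma 3.4(a) bounds the rest of $R$. Finally, $1/(\beta g_0)=\sqrt{2\pi}/((1-\zeta)^2\varepsilon)$. ∎

## 4 Private Estimation for Discrete Batches

We now prove parts (i) and (ii) of Theorem 1.1. Put $\eta=\alpha\sqrt m$. The main stage uses $n=\Theta(n_*)$ users, and a pilot stage uses $n_0=\lceil n/L\rceil$ other users. By (1),

$$
n\varepsilon=\Theta(k/\eta),\qquad n=\Omega(L^Ck/\eta^2),\qquad \log n=O(L). \tag{8}
$$

### 4.1 Flattening and Centering

To *split* a symbol into $r$ parts, replace each of its occurrences by an independent uniform choice among $r$ new symbols. Merging the parts of an estimate afterwards cannot increase its total-variation error.

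**Lemma 4.1 (Pilot Estimate).** *A polynomial-time $(\varepsilon,\delta)$-DP algorithm on $n_0$ users outputs a splitting into $d\le(1+1/L)k$ symbols and a distribution $\nu$ on $[d]$. With probability $1-o(1)$, the split distribution, again denoted $\mu$, satisfies*

$$
\|\mu\|_\infty=\widetilde O(1/k),\qquad\|\nu-\mu\|=\widetilde O(\alpha/\sqrt k).
$$

*Proof.* Let $y_i$ be the empirical distribution of batch $i$. By bounded differences, w.o.p. $\|y_i-\mu\|\le L/\sqrt m$ for every $i$.

Start with center $0$. In round $t=0,\ldots,\lceil\log_2m\rceil$, project each $y_i$ onto the ball of radius $r_t=2^{-t}+4L/\sqrt m$ about the current center. The next center is their average plus Gaussian noise of standard deviation $L^2r_t/(n_0\varepsilon)$ per coordinate. The rounds together are $O(\varepsilon^2/L^3)$-zCDP, and hence $(\varepsilon,\delta)$-DP [BS16].

By (8), w.o.p. the noise in round $t$ has norm at most $r_t/2$. Since $r_{t+1}=r_t/2+2L/\sqrt m$, induction shows that no projection moves a point. Let $\tilde\mu$ be the positive part of the final center. Gaussian tails, Bernstein's inequality, and (8) give

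$$
|\tilde\mu_j-\mu_j|\le\widetilde O(\alpha)\Big(1/k+\sqrt{\mu_j/k}\Big)\quad\text{for all }j.
$$

It follows that $\|\tilde\mu-\mu\|=\widetilde O(\alpha/\sqrt k)$, that $\mu_j\le2\tilde\mu_j+\widetilde O(1/k)$, and that $\Sigma:=\max\{1,\|\tilde\mu\|_1\}=\widetilde O(1)$.

Split symbol $j$ into $1+\lfloor k\tilde\mu_j/(L\Sigma)\rfloor$ parts. This gives the bounds on $d$ and $\|\mu\|_\infty$. Split $\tilde\mu$ in the same way, and let $\nu$ be its Euclidean projection onto the simplex. Neither operation increases the Euclidean error. ∎

Assign the $d$ symbols independently and uniformly to blocks $I_1,\ldots,I_B$. By Chebyshev's inequality, with probability $1-o(1)$ every block satisfies

$$
|\mu(I_b)-1/B|=\widetilde O(k^{-1/2}),\qquad
|\nu(I_b)-\mu(I_b)|=\widetilde O(\alpha k^{-1/2}). \tag{9}
$$

For the accuracy analysis, condition on (9) and on the event of Lemma 4.1. Let $q_b$ and $\tilde q_b$ be the conditional distributions of $\mu$ and $\nu$ on $I_b$, and put $\Delta_b=q_b-\tilde q_b$. Then

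$$
\|q_b\|_\infty=\widetilde O(1/k),\qquad\|\Delta_b\|=\widetilde O(\alpha/\sqrt k). \tag{10}
$$

### 4.2 From Batches to Vectors

Each remaining user keeps their first $m_0=\lceil m/B\rceil$ samples in each block, or all of them if there are fewer. Let $N_b$ be the number kept in block $b$, and let $\xi_b$ be their vector of counts minus $N_b\tilde q_b$. Set

$$
\lambda=\begin{cases}(1-\zeta)/\sqrt{Bm_0},&m>B,\\[2pt] \tau/(2\|\varphi\|_\infty\sqrt m),&m\le B.\end{cases}
$$

In both cases $\lambda=\Theta(m^{-1/2})$. The user's record is $x=\lambda\xi$ if this vector lies in $\mathcal X$, and $x=0$ otherwise.

**Lemma 4.2 (Clean Data Pass the Test).** *There are public $\Lambda_1,\Lambda_2$ satisfying (3) for which w.o.p. the $n$ records meet the moment conditions of Theorem 3.1. Moreover, $\|\mathbb Ex-\lambda\mathbb E\xi\|=\widetilde O(1/k)$.*

*Proof.* Condition on the number of the user's samples in each block. The kept samples in block $b$ are then i.i.d. from $q_b$, independently across blocks. By (10) and $\eta\le1$, the conditional second-moment matrix of $\lambda\xi_b$ is at most

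$$
\lambda^2\big(N_b\operatorname{diag}(q_b)+N_b^2\Delta_b\Delta_b^\top\big)\preceq\widetilde O(1/k)\,I.
$$

By independence, that of $\lambda^2\xi_a\otimes\xi_b$ is at most $\widetilde O(k^{-2})I$ for $a\ne b$.

The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Replacing a record by zero only decreases second moments. Hence

$$
\|\mathbb Exx^\top\|\le\lambda^2\|\mathbb E\xi\xi^\top\|=\widetilde O(1/k),\qquad\|\mathbb E\Phi\Phi^\top\|=\widetilde O(k^{-2}).
$$

By Fact 2.1(b), we may take $\Lambda_1=\widetilde O(n/k)$ and $\Lambda_2=\widetilde O(1+n/k^2)$. For large enough $C$, condition (1) gives

$$
\varepsilon^2\Lambda_1\Lambda_2=\widetilde O\Big(\frac\varepsilon\eta+\frac1{\eta^2k}\Big)\le L^{-60}.
$$

We next bound the probability that $\lambda\xi\notin\mathcal X$. If $m\le B$, then $\sum_b\|\xi_b\|_1^2\le4m$, so this probability is zero.

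Suppose $m>B$. Write $\xi_b=\sum_{l\le N_b}z_l+N_b\Delta_b$, where $z_l$ is the indicator vector of a kept sample minus $q_b$. We have

$$
\sum_l\|z_l\|^2\le m_0(1+\|q_b\|_\infty),\qquad\|N_b\Delta_b\|=o(\sqrt{m_0}).
$$

The sum $\sum_{l\ne l'}\langle z_l,z_{l'}\rangle$ has mean zero and variance at most $2m_0^2\|q_b\|_\infty$. By Chebyshev's inequality, $\|\xi_b\|^2\le m_0/(1-\zeta)$ for all $b$, except with probability $\widetilde O(1/k)$. On that event $\lambda\xi\in\mathcal X$.

Cauchy–Schwarz now gives

$$
\|\mathbb Ex-\lambda\mathbb E\xi\|^2\le\lambda^2\|\mathbb E\xi\xi^\top\|\Pr[\lambda\xi\notin\mathcal X]=\widetilde O(k^{-2}).\qquad∎
$$

### 4.3 Proof of the Upper Bounds

Define

$$
\bar m=B\,\mathbb E\min\{\mathrm{Bin}(m,1/B),m_0\}\le m.
$$

If $m\le B$, then $\bar m\ge(1-1/e)m$. If $m>B$, then $\bar m\ge m-\frac12\sqrt{mB}$. Thus $\lambda\bar m=\Theta(\sqrt m)$ always, and $\lambda\bar m=(1-\zeta-o(1))\sqrt m$ when $m\ge L^3$.

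> **Algorithm 2 (Private Estimation from Batches).**
>
> **Input:** $n_0+n$ batches.
>
> **Output:** A distribution on $[k]$.
>
> **Operations:**
>
> 1. Compute the splitting and $\nu$ from $n_0$ users, and draw the partition.
> 2. Form the other users' records. Run Algorithm 1 with the first noise of Lemma 2.3(a), and divide its output by $n$ to obtain $\hat x$.
> 3. Set $\mu'=\nu+\hat x/(\lambda\bar m)$. Replace negative entries by zero, normalize, and merge the split symbols.
>
> If a step is undefined or returns $\bot$, output the uniform distribution.

The two stages use disjoint users. Given the pilot output, the partition, and the splitting randomness, replacing a batch changes only one record. The algorithm is therefore $(\varepsilon,\delta)$-DP.

The map $p\mapsto\mathbb E\min\{\mathrm{Bin}(m,p),m_0\}$ is $m$-Lipschitz. By (9),

$$
\mathbb EN_b/\bar m=\mu(I_b)+\widetilde O(k^{-1/2}).
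$$

We also have

$$
\mathbb E\xi_b=(\mathbb EN_b)\Delta_b,\qquad
(\mu-\nu)_b=\mu(I_b)\Delta_b+(\mu(I_b)-\nu(I_b))\tilde q_b.
$$

Together with (9) and (10), these give

$$
\|\mathbb E\xi/\bar m-(\mu-\nu)\|_1=\widetilde O(\alpha/\sqrt k)=o(\alpha).
$$

Apart from the noise term, $\hat x$ differs from $\lambda\mathbb E\xi$ in three ways.

- The bias in Lemma 4.2 is $\widetilde O(1/k)$.
- The sampling error has root-mean-square norm at most $n^{-1/2}$.
- The remainder in Theorem 3.1 contributes $o(\sqrt d/(n\varepsilon))$.

By (1) and (8), with probability $1-o(1)$ each is $o(\eta/\sqrt k)$ in $\ell_2$, and hence $o(\eta)$ in $\ell_1$. Therefore

$$
\|\mu'-\mu-\sigma Z\|_1=o(\alpha),\qquad
\sigma=\frac{\sqrt{2\pi}}{(1-\zeta)^2n\varepsilon\lambda\bar m}=\Theta(\alpha/k).
$$

By the law of large numbers, with probability $1-o(1)$ we have $\|Z\|_1\le(\kappa+\zeta+o(1))k$ and $\sum_j Z_j=o(k)$.

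Removing negative mass $r$ from $\mu'$ decreases its $\ell_1$ error by $r$. Normalizing then adds at most $r+|\sum_j\mu_j'-1|=r+o(\alpha)$. The final total-variation error is thus at most

$$
\frac{\sqrt{\pi/2}\,(\kappa+\zeta)}{(1-\zeta)^2}\cdot\frac{k}{n\varepsilon\lambda\bar m}+o(\alpha).
$$

Taking $\zeta=1/4$ proves part (i). If $m\ge L^3$, the bound is $(c_*+O(\zeta))\,\alpha n_*/n+o(\alpha)$, with an absolute constant in $O(\zeta)$. Since $n_0=o(n)$, rescaling $\zeta$ proves part (ii). ∎

## 5 Lower Bound for Discrete Batches

Integration by parts shows that an accurate estimate must correlate with its input. Privacy limits each user's share of that correlation. We first prove this limit with the correct constant.

### 5.1 The Contribution of One User

**Lemma 5.1.** *Let $0<\delta\le\varepsilon\le1$. Given a random input $U$, let the output $\mathsf O$ have density $p(\cdot\mid U)$. Suppose every ordered pair of these densities satisfies the $(\varepsilon,\delta)$-DP inequality. Let $|f(o,u)|\le T$, and suppose $\mathbb E f(o,U)=0$ for each fixed $o$. Put $a(o)=\mathbb E|f(o,U)|$. Then*

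$$
\mathbb Ef(\mathsf O,U)\le\frac{e^\varepsilon(e^\varepsilon-1)}2\,\mathbb Ea(\mathsf O)+6T\sqrt{\varepsilon\delta}.
$$

*Proof.* Let $U'$ be an independent copy of $U$, and set

$$
\bar p(o)=\mathbb Ep(o\mid U),\qquad r(o)=\mathbb E\big(p(o\mid U)-e^\varepsilon p(o\mid U')\big)_+.
$$

Privacy gives $\int r\le\delta$. Fix $o$ and omit it from the notation. For nonnegative functions $f_1,f_2$ of the input,

$$
\mathbb E[f_1p]\,\mathbb Ef_2\le e^\varepsilon\,\mathbb Ef_1\,\mathbb E[f_2p]+\|f_1\|_\infty\|f_2\|_\infty r. \tag{11}
$$

The positive and negative parts of $f$ both have mean $a/2$. Applying (11) to $(f_+,f_-)$ and then to $(f_-,1)$ gives, for $a>0$,

$$
\mathbb E[fp]\le(e^\varepsilon-1)\big(e^\varepsilon a\bar p/2+Tr\big)+2T^2r/a.
$$

Applying it instead to $(f_+,1)$ and $(1,f_-)$ gives

$$
\mathbb E[fp]\le2\varepsilon a\bar p+2Tr.
$$

Use the first bound where $a\ge T\sqrt{\delta/\varepsilon}$ and the second elsewhere. After integration over $o$, the error terms total at most $4T\sqrt{\varepsilon\delta}+2T\delta$. ∎

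### 5.2 Proof of Theorem 1.1(iii)

An algorithm can ignore users, so take $n=\lfloor(c_*-\zeta)n_*\rfloor$. Put

$$
\sigma=\frac{\sqrt{2\pi}}{n\varepsilon\sqrt m},\qquad W=\frac{\hat\mu-\mu}{\sigma},\qquad\zeta'=\zeta/4.
$$

Then $k\sigma=O(\alpha)=o(1)$. Total-variation error at most $\alpha$ implies $\|W\|_1/k\le\kappa-3\zeta'$.

**The prior.** Let $h=\sqrt{k\sigma}$. Draw $\theta_1,\ldots,\theta_k$ independently from the density $q(\theta)=h^{-1}\cos^2(\pi\theta/(2h))$ on $[-h,h]$, and set

$$
\mu_j=\frac{e^{\theta_j}}{\sum_l e^{\theta_l}}=\frac{1+o(1)}k.
$$

If $N_i$ is the count vector of batch $i$, the gradient of the log-likelihood in $\theta$ is $\sum_i(N_i-m\mu)$.

**The test vector.** Take $\varphi$ from Lemma 2.3(b) with parameter $\zeta'$. Let $\chi\in[0,1]$ be a fixed Lipschitz function of $\|W\|_1/k$ that equals $1$ up to $\kappa-3\zeta'$ and vanishes from $\kappa-2\zeta'$ onward. It suffices to prove $\mathbb E\chi=o(1)$.

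Put $v_j=\chi\,\varphi(W_j)$. We have $\partial_{\theta_j}\mu_j=\mu_j(1-\mu_j)$ and $\|\partial_{\theta_j}\mu\|_1\le2\mu_j$. With the output held fixed, it follows that almost everywhere

$$
-\sigma\sum_j\partial_{\theta_j}v_j=\chi\sum_j\mu_j\varphi'(W_j)+O(1/k).
$$

Integrate by parts in each $\theta_j$. The boundary terms vanish. Since $\int|q'|=2/h$, the prior contributes $O(k\sigma/h)=o(1)$. Hence

$$
\mathbb E\Big[\chi\sum_j\mu_j\varphi'(W_j)\Big]\le\sigma\sum_i\mathbb E\langle v,N_i-m\mu\rangle+o(1). \tag{12}
$$

**Applying privacy.** Condition on $\theta$ and on all batches except batch $i$. That batch has finitely many possible values, so the output laws have densities with respect to a common measure. Apply Lemma 5.1 with

$$
f=\langle v,N_i-m\mu\rangle/\sqrt m,\qquad T=O(\sqrt m).
$$

The additive error is $O(\sqrt{m\varepsilon\delta})=o(\varepsilon)$. By Fact 2.2,

$$
a\le\sqrt{2/\pi}\,\chi\Big(\sum_j\mu_j\varphi(W_j)^2\Big)^{1/2}+O(m^{-1/2}).
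$$

Now $\varepsilon\to0$, $m\to\infty$, and $\sigma n\varepsilon\sqrt m=\sqrt{2\pi}$. The right side of (12) is therefore at most

$$
\mathbb E\Big[\chi\Big(\sum_j\mu_j\varphi(W_j)^2\Big)^{1/2}\Big]+o(1).
$$

Using $2\sqrt y\le1+y$, we obtain

$$
\mathbb E\Big[\chi\sum_j\mu_j\big(2\varphi'(W_j)-\varphi(W_j)^2-1\big)\Big]\le o(1).
$$

Whenever $\chi>0$, we have $\sum_j\mu_j|W_j|\le\kappa-2\zeta'+o(1)$. By Lemma 2.3(b), the inner sum is then at least $2\zeta'/\kappa-o(1)$. Thus $\mathbb E\chi=o(1)$. ∎

## Appendix A: Gaussian Means

We prove Theorem 1.2.

**Upper bound.** Let $n=\Theta(d/(\alpha\varepsilon))$. Clip $\lceil n/L\rceil$ pilot samples to norm $3\sqrt d$, and release their average with the Gaussian mechanism. With overwhelming probability no sample is moved, and the result $\nu$ satisfies $\|\nu-\mu\|=\widetilde O(\alpha)$.

Use $B$ blocks of nearly equal size. For each of the $n$ remaining samples $U_i$, set

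$$
x_i=(1-\zeta)(U_i-\nu)/\sqrt d,
$$

replacing it by zero if it lies outside $\mathcal X$. With overwhelming probability every block has squared norm $((1-\zeta)^2+o(1))/B$, so no record is replaced.

Before replacement the blocks are independent, and their second-moment matrices are at most $\widetilde O(1/d)I$. The calculation in Lemma 4.2, with $(k,\eta)$ replaced by $(d,\alpha)$, verifies the hypotheses of Theorem 3.1.

Run Algorithm 1 with the second noise of Lemma 2.3(a). Multiply its output by $\sqrt d/((1-\zeta)n)$ and add $\nu$. The sampling error is $O(\sqrt{d/n})=o(\alpha)$. With probability $1-o(1)$, the total error is at most

$$
\frac{\sqrt{1+\zeta}}{(1-\zeta)^3}\cdot\frac{\sqrt{2\pi}\,d}{n\varepsilon}+o(\alpha).
$$

Rescaling $\zeta$ gives the claim.

**Lower bound.** Take $n=\lfloor(\sqrt{2\pi}-\zeta)d/(\alpha\varepsilon)\rfloor$. Round the output to a countable grid, at a cost of $o(\alpha)$ in error, so that densities exist. Put

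$$
\sigma=\frac{\sqrt{2\pi}\,d}{n\varepsilon}=O(1),\qquad W=\frac{\hat\mu-\mu}{\sigma},\qquad \zeta'=\zeta/6.
$$

For large $d$, success implies $\|W\|\le1-2\zeta'$.

Draw the coordinates of $\mu$ independently from the density $q$ of Section 5.2 with $h=1$. Let $\chi$ be a Lipschitz cutoff of $\|W\|$ that equals $1$ up to $1-2\zeta'$ and vanishes from $1-\zeta'$ onward. Put $v=\chi W$. Then

$$
-\frac\sigma d\operatorname{div}_\mu v=\chi+O(1/d).
$$

The prior has Fisher information $O(1)$ per coordinate. Integration by parts therefore gives

$$
\mathbb E\chi\le\frac\sigma d\sum_i\mathbb E\langle v,U_i-\mu\rangle+O(d^{-1/2}).
$$

Apply Lemma 5.1 to $f=\langle v,U_i-\mu\rangle\,\mathbf 1[\|U_i-\mu\|\le3\sqrt d]$, which is centered by symmetry. Here $T=3\sqrt d$ and $a\le\sqrt{2/\pi}\,\|v\|$. The truncation costs $e^{-\Omega(d)}=o(\varepsilon)$, and $T\sqrt{\varepsilon\delta}=o(\varepsilon)$. Hence

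$$
\mathbb E\chi\le\mathbb E\|v\|+o(1)\le(1-\zeta')\,\mathbb E\chi+o(1).
$$

It follows that $\mathbb E\chi=o(1)$. ∎
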